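# A Max-Flow Min-Cut Theorem for Storage and Transport Capacity Design in Gaussian Resource Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an undirected network with finite storage at its nodes and freely controllable, lossless flows on capacity-limited links. The cumulative net supply is a centered Gaussian process with stationary increments, no rougher than Brownian motion, and otherwise arbitrarily correlated in space and time. All storage limits must hold over a finite horizon with probability $1-\delta$. We show that a test on cuts determines the required capacities up to a logarithmic factor. Suppose that the storage and boundary links of every group of nodes can absorb one standard deviation of its net supply over every time span. Then a causal policy succeeds once all capacities are multiplied by $O(L+\sqrt{L\ln(1/\delta)})$. Here $L=\ln(2nT_f/t_0)$, for $n$ nodes, horizon $T_f$ and fastest input time scale $t_0$. On a family of rings, this order is necessary for every $\delta\le1/4$, even with perfect forecasts. For Brownian supply with any covariance, the factor improves to $O(L+\sqrt{\ln(1/\delta)})$. Cuts then determine the capacities up to an absolute constant whenever $\ln(1/\delta)\ge L^2$.

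## 1. Introduction

A site with uncertain supply and demand can absorb an imbalance in its own storage or pass it to other sites. Both options require infrastructure, so storage and links must be sized together. Dey, Khatana, Mani and Salapaka [1] posed this as a chance-constrained design problem for two nodes with independent Brownian inputs. They showed that storage must grow like $\sqrt{T_f}$, and that link capacity of order $1/\sqrt{T_f}$ is the threshold for full pooling. Power systems and supply chains, however, have many unequal nodes, with inputs correlated in space and time.

This article treats such networks and asks three questions: (i) which quantity governs the capacities needed for reliable operation; (ii) how closely a policy without foresight can approach the resulting limit; and (iii) what becomes of the two-node law relating storage, transport and horizon.

A group of nodes can dispose of its net supply only through its storage and its boundary links, so every cut gives a necessary condition. Sufficiency faces three obstacles. There are $2^n$ cuts, so a union bound loses a factor $\sqrt n$. A bottleneck may move over time. Finally, flows must be chosen before the future is known.

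### 1.1. Related Work

Norros [3] analyzed a single store with fractional Brownian input. Kanoria, Montanari, Tse and Zhang [2] introduced linear-quadratic control for storage networks with DC power flow. They obtained storage–transmission laws for one- and two-dimensional grids with independent, identically distributed inputs. Our regulator also starts from a quadratic cost. In graphical allocation, a discrete relative with uniform independent arrivals, polylogarithmic imbalance bounds in terms of edge connectivity were proved in [4] and sharpened in [5]. Stability under deterministic cut conditions is studied in [6].

Without storage, Gale's theorem [7] characterizes feasible demands by cuts, and Prékopa and Boros [8] used it to bound the probability of feasibility. Logarithmic flow–cut theorems are known for multicommodity flow [9] and oblivious routing [10].

Two ideas in our proofs come from elsewhere. Gurel-Gurevich, Nachmias and Sachdeva [12], sharpening [11], bounded electrical flows through the entropy dissipated by a heat kernel. We extend that device to a whole family of resolvents. For Brownian inputs we use Föllmer's drift [13, 14] to steer a path causally into a likely event; see [15] for a discrete counterpart.

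To our knowledge, none of these works gives a sharp capacity criterion for general networks with correlated inputs. For the model of Section 2, under the roughness condition (4), we prove the following.

1) The cut test is sufficient after all capacities are multiplied by $O(L+\sqrt{L\ln(1/\delta)})$. The policy is a clipped causal linear filter.

2) This order cannot be improved in general, even for policies that know the future.

3) For Brownian inputs, $O(L+\sqrt{\ln(1/\delta)})$ suffices. This gives a storage–transport–horizon law for every network and covariance.

Sections 2 and 3 give the model and the design problem. Section 4 states the results and explains the method. The longer proofs are in the appendices.

## 2. System Model

Let $(V,E)$ be a simple undirected graph with $n\ge2$ nodes. Node $i$ has storage capacity $N_i>0$, and link $e$ has capacity $U_e>0$ in each direction. Orient the links arbitrarily and let $B$ be the incidence matrix, so that $Bu$ is the net outflow under link flows $u$. The resource levels are

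$$X(t)=X(0)+W(t)-\int_0^t Bu(r)\,dr,\qquad 0\le t\le T_f. \tag{1}$$

Flows are constrained only by link capacities. In particular, Kirchhoff's voltage law is not imposed.

The cumulative net supply $(W(t))_{t\ge0}$ is a nonzero centered Gaussian process in $\mathbb R^V$ with continuous paths, stationary increments and $W(0)=0$. Its law is known. A policy is *causal* if $u$ is a progressively measurable function of the path of $W$ and $X(0)$ is deterministic. It is *clairvoyant* if both may depend on the whole path.

For $S\subseteq V$, write $N(S)=\sum_{i\in S}N_i$ and $W_S=\sum_{i\in S}W_i$. Let $U(\partial S)$ be the total capacity of the links with exactly one end in $S$. We write $\operatorname{sd}$ for standard deviation. The letters $c$ and $C$ denote positive absolute constants that may change between lines.

## 3. Problem Formulation

Call $\rho>0$ *feasible* if some causal policy satisfies $|u_e(t)|\le\rho U_e$ for all $e$ and $t$, and

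$$\mathbb P\big[\,0\le X_i(t)\le\rho N_i\ \text{ for all } i\in V,\ t\le T_f\,\big]\ge1-\delta. \tag{2}$$

Let $\rho^\star(\delta)$ be the infimum of the feasible $\rho$. It is the factor by which the design $(N,U)$ must be scaled to become reliable. We compare it with the *cut ratio*

$$\beta:=\max_{\emptyset\ne S\subseteq V}\ \sup_{0<t\le T_f}\ \frac{\operatorname{sd}W_S(t)}{N(S)+t\,U(\partial S)}. \tag{3}$$

The cut ratio does not limit how rapidly the input oscillates. We therefore assume that some $t_0\in(0,T_f]$ satisfies

$$\operatorname{Var}W_i(t)\le\beta^2N_i^2\,t/t_0\qquad\text{for all } i\in V,\ 0\le t\le t_0, \tag{4}$$

and set

$$L:=\ln(2nT_f/t_0).$$

Such a $t_0$ exists whenever $\operatorname{Var}W_i(t)=O(t)$ as $t\to0$. This covers Brownian motion, fractional Brownian motion with Hurst index above $1/2$, and the integral of any continuous stationary Gaussian supply rate.

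## 4. Solution Methodology

We begin with limits that no policy can overcome, and then construct policies that attain them.

### 4.1. Fundamental Limits

#### 4.1.1. Single cut

Define $z_\delta$ by $\mathbb P[|\zeta|>z_\delta]=\delta$, where $\zeta$ is standard normal. Recall that $z_\delta\ge c\sqrt{\ln(1/\delta)}$ for $\delta\le1/2$.

**Proposition 1.** *We have $\rho^\star(\delta)\ge z_\delta\beta$, even if clairvoyant policies are allowed.*

*Proof.* Sum (1) over $S$. On the event in (2), $|W_S(t)|\le\rho(N(S)+tU(\partial S))$. Hence the right side is at least $z_\delta\operatorname{sd}W_S(t)$. ∎

#### 4.1.2. Moving cuts

A weather pattern that travels through the network creates a bottleneck that no fixed cut detects.

**Theorem 1.** *Let $n=8^d$ with $d\ge1$. On the ring with $N_i=U_e=1$ and $T_f=n$, there is an input satisfying (4) with $L=\ln(10n^2)$ and $2/9\le\beta\le2$ for which the following hold, even for clairvoyant policies.*

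*(a) If all $X_i(t)-X_i(0)$ and $u_e(t)$ have root mean square at most $s$, then $s\ge c\beta\sqrt L$.*

*(b) For every $0<\delta\le1/4$, $\ \rho^\star(\delta)\ge c\beta\big(L+\sqrt{L\ln(1/\delta)}\big)$.*

*Proof.* The construction is in Appendix A. ∎

### 4.2. Transport Policy Under Specified Capacities

The main result says that no network and no input are worse than this example, up to a constant.

**Theorem 2.** *For every network and every input of Section 2 satisfying (4), the following hold.*

*(a) There is a causal linear policy such that, for all $i$, $e$ and $t\le T_f$,*

$$\operatorname{sd}X_i(t)\le C\beta\sqrt L\,N_i,\qquad \operatorname{sd}u_e(t)\le C\beta\sqrt L\,U_e.$$

*(b) For every $0<\delta\le1/2$,*

$$\rho^\star(\delta)\le C\beta\Big(L+\sqrt{L\ln(1/\delta)}\Big).$$

Thus, for fixed $\delta\le1/4$ and $T_f/t_0$ polynomial in $n$, the worst-case gap between the cut test and the true requirement is $\Theta(\log n)$.

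The proof rests on one proposition and two lemmas. Fix a probability vector $w$ on $V\cup E$ with positive entries, which weights the capacity constraints. Define masses and conductances

$$m_i=N_i^2/w_i,\qquad \gamma_e=U_e^2/w_e.$$

Set $M=\operatorname{diag}(m)$, $\Gamma=\operatorname{diag}(\gamma)$, $R=B\Gamma B^{\top}$, and

$$G_s=(R+sM)^{-1},\qquad h(p)=\sum_{e=\{i,j\}}U_e|p_i-p_j|.$$

The quadratic form $G_{\omega^2}$ is the least weighted quadratic cost of absorbing an input of frequency $\omega$. Divide the frequencies into levels by setting

$$J=\lceil\log_2(T_f/t_0)\rceil,\qquad s_l=4^l/T_f^2\quad(0\le l\le J).$$

The central step bounds all the matrices $G_{s_l}$ using one collection of vectors with small total storage and small total boundary.

**Proposition 2.** *There are measures $\lambda_0,\dots,\lambda_J$ on $\mathbb R_+^V$ such that*

$$G_{s_l}\preceq\sum_{l'=l}^J\int pp^{\top}\,\lambda_{l'}(dp)\qquad(0\le l\le J) \tag{5}$$

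*and*

$$\sum_{l=0}^J\int\big(s_l\langle N,p\rangle^2+h(p)^2\big)\,\lambda_l(dp)\le28(J+1)+4\ln n. \tag{6}$$

*Proof.* The argument is in Appendix B. ∎

The key feature of (6) is that the number of levels and $\ln n$ are added rather than multiplied. To achieve this, we couple the heat flows of all levels and bound the entropy that they dissipate jointly.

We use the spectral representation of processes with stationary increments [16]. There is a measure $\Sigma$ on $[0,\infty)$, with values in the real positive semidefinite matrices, such that

$$\operatorname{Var}\int f(t)\,d\langle p,W(t)\rangle=\int\Big|\int f(t)e^{-\mathrm i\omega t}dt\Big|^2\,p^{\top}\Sigma(d\omega)\,p \tag{7}$$

for every $p\in\mathbb R^V$ and every real, compactly supported, piecewise $C^1$ function $f$. Integrals against $W$ are defined by integration by parts.

**Lemma 1.** *For every choice of $w$,*

$$\int\operatorname{tr}\big(G_{\omega^2+T_f^{-2}}\,\Sigma(d\omega)\big)\le C\beta^2L.$$

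*Proof.* The argument is in Appendix C. ∎

A causal filter with finite memory attains this cost up to a constant. A suitable choice of $w$ then turns the weighted bound into a bound at each node and link.

**Lemma 2.** *Let $0<\theta\le T_f$ and $q=n+|E|$. There are continuous processes $Y(t),Z(t)\in\mathbb R^V$ and $v(t)\in\mathbb R^E$, defined for $t\ge\theta$ and linear in the increments of $W$ on $[t-\theta,t]$, such that*

$$W(t)-W(\theta)-\int_\theta^tBv\,dr=Y(t)-Y(\theta)+\frac1\theta\int_\theta^tZ\,dr. \tag{8}$$

*Each normalized coordinate $\xi\in\{Y_i/N_i,\ Z_i/N_i,\ v_e/U_e\}$ satisfies, for $0\le a\le t_0$,*

$$\operatorname{Var}\xi(t)\le C\beta^2L,\qquad\operatorname{Var}\big(\xi(t+a)-\xi(t)\big)\le8q\beta^2a/t_0. \tag{9}$$

*Proof.* The construction is in Appendix D. ∎

The rest of the proof of Theorem 2 is in Appendix E. In outline, the filter of Lemma 2 needs $\theta$ units of history, so we run it on $[\theta,2\theta]$ and then double $\theta$. A correcting flow stops the residues of successive periods from accumulating. Part (b) follows because a Gaussian maximum over all nodes, links and times costs a further factor of order $\sqrt{L+\ln(1/\delta)}$.

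### 4.3. Critical Transport Capacity

For Brownian inputs, the price of higher reliability is set by the cut ratio alone.

**Theorem 3.** *Let $W$ be a Brownian motion with any covariance. For every network and $0<\delta\le1/2$,*

$$\rho^\star(\delta)\le\rho^\star(1/2)+17\beta\sqrt{\ln(2/\delta)}\le C\beta\Big(L+\sqrt{\ln(1/\delta)}\Big).$$

*In particular, if $\ln(1/\delta)\ge L^2$, then $\rho^\star(\delta)$ is within an absolute constant factor of $\beta\sqrt{\ln(1/\delta)}$.*

*Proof.* The argument is in Appendix F. ∎

The policy splits the input causally into a typical path and a drift of small energy. The filter of Theorem 2 handles the typical path. The drift is absorbed by a smoothed version of the bang-bang rule of [1].

For Brownian input, write $\sigma^2(S)=\operatorname{Var}W_S(1)$ and define

$$\Psi:=\min_{S:\,\sigma(S)>0}\frac{N(S)\big(U(\partial S)+N(S)/T_f\big)}{\sigma^2(S)},\qquad \bar L:=\ln\Big(8n\Big(1+T_f\max_i\frac{U(\partial\{i\})}{N_i}\Big)\Big).$$

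**Corollary 1.** *Let the input be Brownian and $0<\delta\le1/2$. If $\rho=1$ is feasible, then $\Psi\ge c\ln(1/\delta)$. Conversely, if $\Psi\ge C\big(\bar L^2+\ln(1/\delta)\big)$, then $\rho=1$ is feasible.*

The cut $S=V$ has no boundary. When $\sigma(V)>0$, it forces the total storage to grow like $\sqrt{T_f}$. The other cuts constrain the product of storage and transport capacity. Both $\Psi$ and $\bar L$ are unchanged when storage scales as $\sqrt{T_f}$ and link capacities scale as $1/\sqrt{T_f}$. The two-node scaling of [1] therefore extends to every network, and $\Psi$ identifies the cut that governs it.

Finally, on long horizons, $T_f$ can be replaced in $L$ by a time constant of the network. The next statement holds for every input of Section 2.

**Corollary 2.** *Let the network be connected, with minimum cut capacity $\kappa$. Put $\tau=N(V)/\kappa$ and $K=\lceil T_f/\tau\rceil$. Suppose that $\rho$ is feasible for horizon $\tau$ and risk $\delta/K$. Then some causal policy with $|u_e|\le2\rho U_e$ ensures, with probability at least $1-\delta$, that*

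$$\Big|X_i(t)-X_i(0)-\frac{N_i}{N(V)}W_V(t)\Big|\le4\rho N_i\qquad\text{for all } i\in V,\ t\le T_f.$$

Each node thus tracks its share of a fully pooled store. Theorems 2 and 3, applied on horizon $\tau$, bound the error, and $T_f$ enters only through $\ln(K/\delta)$. Both corollaries are proved in Appendix G.

## 5. Conclusion

For centered Gaussian inputs with stationary increments satisfying (4), fixed cuts determine the storage and transport needs of a network up to a logarithmic factor. The worst-case order of this factor is the same with and without perfect forecasts. For Brownian inputs with $\ln(1/\delta)\ge L^2$, the factor is an absolute constant.

The example in Theorem 1 is not Brownian, and we have not determined whether the additive term $L$ in Theorem 3 can be reduced. The policies are centralized and use the covariance of the input. Efficient computation of $\beta$ and flows subject to voltage laws are not addressed.

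## Appendix A. Proof of Theorem 1

Let $\zeta_1,\dots,\zeta_d$ be complex variables whose real and imaginary parts are independent standard normals. Define

$$H(x)=\sum_{k=1}^d\operatorname{Re}\big(\zeta_ke^{2\pi\mathrm ix/8^k}\big),\qquad W_i(t)=H(i-t)-H(i).$$

The field $H$ is stationary and has period $n$, so $W$ has stationary increments. Also $\sum_{i=1}^nH(i-t)=0$ for every $t$.

*The cut ratio.* Let $S$ be an arc of $\ell$ nodes, and put $a=\ell+t$. Summing a geometric series over the arc gives

$$\operatorname{Var}W_S(t)\le\sum_k\min\{\ell,8^k/2\}^2\min\{2,2\pi t/8^k\}^2.$$

A term with $8^k\le a$ is at most $64^k$. A term with $8^k>a$ is at most $\pi^2a^4/(4\cdot64^k)$, because $\ell t\le a^2/4$. The sum is therefore at most $4a^2$. Splitting a general proper subset into maximal arcs and using the triangle inequality gives $\beta\le2$.

A single node with $t=4$ gives $\beta\ge2/9$, from the term $k=1$. Since $\operatorname{Var}W_i(t)\le4\pi^2t^2/63\le t^2$, condition (4) holds with $t_0=1/5$.

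*A moving cut.* Given $x\in\mathbb R$, choose $\tau_i\in[0,n)$ with $\tau_i\equiv i-x\pmod n$. Evaluate coordinate $i$ of (1) at time $\tau_i$, and sum over $i$:

$$nH(x)=\sum_i\big(X_i(\tau_i)-X_i(0)\big)+\sum_{e=(i,j)}\int_{\tau_j}^{\tau_i}u_e(t)\,dt. \tag{10}$$

The intervals of integration have total length $2(n-1)$. Taking $x=0$ and applying Minkowski's inequality gives $\sqrt d\le3s$, which proves (a).

On the event in (2), identity (10) gives $\max_xH(x)\le3\rho$. We bound this maximum from below by the usual argument for lacunary series. For $k=d,d-1,\dots,1$ in turn, move $x$ by at most $8^k/2$ so that the $k$th term equals $|\zeta_k|$. Later moves total at most $8^k/14$, so they change the phase of that term by at most $\pi/7$. Hence $\max H\ge0.9\sum_k|\zeta_k|$, and (2) implies

$$\mathbb P\Big[\sum_k|\zeta_k|\le\tfrac{10}3\rho\Big]\ge1-\delta\ge\tfrac34.$$

Since $\mathbb P[|\zeta_k|\le1/2]<1/8$, Markov's inequality shows that the sum is at least $d/4$ with probability at least $3/4$. The sum also dominates $|\sum_k\operatorname{Re}\zeta_k|$. Therefore $\tfrac{10}3\rho\ge\max\{d/4,\ z_\delta\sqrt d\}$, which proves (b). ∎

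## Appendix B. Proof of Proposition 2

*Step 1: heat flows.* Define the probability vector $\mu_i=w_i+\frac12\sum_{e\ni i}w_e$, and let $D=\operatorname{diag}(\mu)$. For $x\in V$ and $s>0$, let $g_x^s(a)$, $a\ge0$, solve

$$D\dot g=-(R+sM)g,\qquad g(0)=\mathbf 1_x/\mu_x.$$

The off-diagonal entries of $-(R+sM)$ are nonnegative, so $g_x^s\ge0$. Summing the coordinates of the equation gives

$$\langle\mu,g_x^s(a)\rangle\le1,\qquad\int_0^\infty s\langle m,g_x^s\rangle\,da\le1. \tag{11}$$

The vectors $g_x^s(a)$ are the columns of the symmetric matrix $P(a)=e^{-aD^{-1}(R+sM)}D^{-1}$. Since $\int_0^\infty P\,da=G_s$ and $P(2a)=P(a)DP(a)$,

$$G_s=2\sum_x\mu_x\int_0^\infty g_x^s\,(g_x^s)^{\top}da. \tag{12}$$

*Step 2: levels.* Fix $x$. Put $\psi_J=g_x^{s_J}$, and $\psi_l=g_x^{s_l}-g_x^{s_{l+1}}$ for $l<J$. Then $g_x^{s_l}=\sum_{l'\ge l}\psi_{l'}$ and

$$D\dot\psi_l=-(R+s_lM)\psi_l+3s_lM\sum_{l'>l}\psi_{l'}. \tag{13}$$

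The source term and the initial value are nonnegative, so $0\le\psi_l\le g_x^{s_l}$. By (11),

$$\sum_{l=0}^J\int_0^\infty s_l\langle m,\psi_l\rangle\,da\le J+1. \tag{14}$$

Let $\eta=1/(J+1)$, $\alpha_l=\langle\mu,\psi_l\rangle+\eta$ and $p_l=\psi_l/\sqrt{\alpha_l}$. By (11), $\sum_l\alpha_l\le2$. Cauchy–Schwarz therefore gives

$$g_x^{s_l}(g_x^{s_l})^{\top}\preceq2\sum_{l'\ge l}p_{l'}p_{l'}^{\top}.$$

Define $\lambda_l$ as the image of the measure $4\mu_x\,da$ under the map $(x,a)\mapsto p_l$. Then (12) implies (5).

*Step 3: the cost of one vector.* Since $N_i=\sqrt{m_iw_i}$ and $w_i\le\mu_i$, Cauchy–Schwarz gives

$$\langle N,p_l\rangle^2\le\langle m,\psi_l\rangle. \tag{15}$$

Define

$$I_l=\sum_{e=\{i,j\}}\gamma_e\big(\psi_l(i)-\psi_l(j)\big)\ln\frac{\psi_l(i)+\eta}{\psi_l(j)+\eta}.$$

We have $U_e=\sqrt{\gamma_ew_e}$, and the logarithmic mean is at most the arithmetic mean. Cauchy–Schwarz gives

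$$h(\psi_l)^2\le I_l\sum_{e=\{i,j\}}w_e\Big(\frac{\psi_l(i)+\psi_l(j)}2+\eta\Big)\le I_l\,\alpha_l.$$

Hence

$$h(p_l)^2\le I_l. \tag{16}$$

*Step 4: joint entropy.* Let $f(0)=0$ and $f'(r)=\ln(1+r/\eta)$. Put $\mathcal S(a)=\sum_{l,i}\mu_if(\psi_l(i))\ge0$. By (13),

$$\dot{\mathcal S}=-\sum_lI_l+\sum_im_i\Big[\sum_{l<l'}3s_l\psi_{l'}f'(\psi_l)-\sum_{l'}s_{l'}\psi_{l'}f'(\psi_{l'})\Big](i).$$

Since $s_{l'}\ge\sum_{l<l'}3s_l$ and $f'\ge0$, the bracket is at most

$$\sum_{l<l'}3s_l\,\psi_{l'}\ln\frac{\psi_l+\eta}{\psi_{l'}+\eta}.$$

For $r,r'\ge0$ and $k\ge1$,

$$r'\ln\frac{r+\eta}{r'+\eta}\le kr'+2^{-k}r.$$

This is clear if $r\le r'$ or $r'=0$. Otherwise the ratio is at most $r/r'$, and we use $\ln y\le k+2^{-k}y$.

Apply this inequality with $k=l'-l$. Since $\sum_k3k4^{-k}=4/3$ and $\sum_k3\cdot2^{-k}=3$, the bracket is at most $5\sum_ls_l\psi_l$. Integrating and using (14) gives

$$\sum_l\int_0^\infty I_l\,da\le\mathcal S(0)+5(J+1). \tag{17}$$

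At $a=0$, only $\psi_J$ is nonzero, so $\mathcal S(0)=\mu_xf(1/\mu_x)\le\ln(1+(J+1)/\mu_x)$. By Jensen's inequality, the $\mu$-average of this bound over $x$ is at most

$$\ln(1+n(J+1))\le\ln n+J+1.$$

Combining (14)–(17), the left side of (6) is at most $4[7(J+1)+\ln n]$. ∎

## Appendix C. Proof of Lemma 1

Write the positive and negative parts of $p\in\mathbb R^V$ as integrals of the indicators of their level sets. Applying (3) to each level set and using Minkowski's inequality gives

$$\operatorname{sd}\langle p,W(t)\rangle\le\beta\big(\langle N,|p|\rangle+t\,h(p)\big),\qquad t\le T_f. \tag{18}$$

For $y\ge0$ we have $2(1-\sin y/y)\ge y^2/(4(1+y^2))$. For $y\le2$ this follows from $1-\sin y/y\ge y^2/6-y^4/120$, and for $y\ge2$ from $\sin y/y\le1/2$. Apply (7) with $f=\mathbf 1_{[0,t]}$ and average over $t\in[0,\theta]$. This gives

$$\int\frac{p^{\top}\Sigma(d\omega)p}{\omega^2+\theta^{-2}}\le4\sup_{t\le\theta}\operatorname{Var}\langle p,W(t)\rangle. \tag{19}$$

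Taking $\theta=s_l^{-1/2}\le T_f$ and using (18), we obtain for $p\ge0$

$$\int_{\omega^2\le4s_l}p^{\top}\Sigma(d\omega)p\le40\beta^2\big(s_l\langle N,p\rangle^2+h(p)^2\big). \tag{20}$$

Suppose $s_l\le\omega^2+T_f^{-2}<4s_l$ for some $l\le J$. Since $G_s$ decreases in $s$, (5) gives

$$G_{\omega^2+T_f^{-2}}\preceq\sum_{l'=0}^J\mathbf 1\{\omega^2\le4s_{l'}\}\int pp^{\top}\lambda_{l'}(dp).$$

By (20) and (6), these frequencies together contribute at most $40\beta^2(28(J+1)+4\ln n)\le C\beta^2L$.

All remaining frequencies satisfy $\omega^2\ge3s_J\ge t_0^{-2}$. For them, $G_{\omega^2+T_f^{-2}}\preceq2(\omega^2+t_0^{-2})^{-1}M^{-1}$. By (19) and (4), they contribute at most $8\beta^2\sum_iN_i^2/m_i\le8\beta^2$. ∎

## Appendix D. Proof of Lemma 2

*The filter.* Fix $w$. Choose a basis $(\varphi_k)$ with $R\varphi_k=\nu_k^2M\varphi_k$, $\nu_k\ge0$, that is orthonormal for the inner product defined by $M$. Then

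$$M^{-1}=\sum_k\varphi_k\varphi_k^{\top},\qquad G_s=\sum_k\frac{\varphi_k\varphi_k^{\top}}{\nu_k^2+s}.$$

For $t\ge\theta$, define the stationary processes

$$y_k(t)=\int_{t-\theta}^t\Big(1-\frac{t-r}\theta\Big)e^{-\nu_k(t-r)}\,d\langle\varphi_k,W(r)\rangle,\qquad z_k(t)=\int_{t-\theta}^te^{-\nu_k(t-r)}\,d\langle\varphi_k,W(r)\rangle.$$

Set

$$Y=\sum_ky_kM\varphi_k,\qquad Z=\sum_kz_kM\varphi_k,\qquad v=\sum_{\nu_k>0}\frac{y_k}{\nu_k}\,\Gamma B^{\top}\varphi_k.$$

We have $Bv=\sum_k\nu_ky_kM\varphi_k$ and $dy_k=d\langle\varphi_k,W\rangle-(\nu_ky_k+z_k/\theta)\,dt$. These identities give (8). Orthogonality gives

$$\sum_iw_i\frac{Y_i^2}{N_i^2}=\sum_ky_k^2,\qquad\sum_iw_i\frac{Z_i^2}{N_i^2}=\sum_kz_k^2,\qquad\sum_ew_e\frac{v_e^2}{U_e^2}\le\sum_ky_k^2. \tag{21}$$

The same relations hold for increments.

For $0\le\theta'\le\theta$ and $\nu\ge0$,

$$\Big|\int_0^{\theta'}e^{-(\nu+\mathrm i\omega)r}dr\Big|^2\le\min\Big\{T_f^2,\frac4{\nu^2+\omega^2}\Big\}\le\frac5{\nu^2+\omega^2+T_f^{-2}}. \tag{22}$$

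The kernel of $y_k$ is an average of these truncated exponentials over $\theta'$, so its Fourier transform obeys the same bounds.

Put $b_i(w)=(\operatorname{Var}Y_i+\operatorname{Var}Z_i)/N_i^2$ and $b_e(w)=\operatorname{Var}v_e/U_e^2$. By (7), (21), (22) and Lemma 1,

$$\langle w,b(w)\rangle\le C\beta^2L.$$

*The weights.* The map $b$ is continuous on positive weights. Indeed, the filters are built from the exponential and the inverse on the range of $(M^{-1}R)^{1/2}$, and this matrix has constant rank.

For $\pi$ in the probability simplex on $V\cup E$, put $w(\pi)=\frac12\pi+\frac1{2q}\mathbf 1$. Map $\pi$ to the Euclidean projection of $\pi+b(w(\pi))$ onto the simplex. By Brouwer's theorem, this map has a fixed point. There, $\langle b,\pi'-\pi\rangle\le0$ for every $\pi'$ in the simplex, so

$$\max b=\langle\pi,b\rangle\le2\langle w(\pi),b\rangle\le C\beta^2L.$$

With $w=w(\pi)$, this is the first bound in (9).

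For the second bound, (7), the first inequality in (22), and (4) give

$$\sum_k\operatorname{Var}\big(y_k(t+a)-y_k(t)\big)\le4\sum_i\frac{\operatorname{Var}W_i(a)}{m_i}\le\frac{4\beta^2a}{t_0}.$$

The same holds for $z_k$. Now apply (21), noting that every weight is at least $1/(2q)$. ∎

## Appendix E. Proof of Theorem 2

*The policy.* Let $t_j=2^jt_0$. For each $j\ge0$ with $t_j\le T_f$, take $Y^j,Z^j,v^j$ from Lemma 2 with $\theta=t_j$. For $t\in[t_j,t_{j+1}]$, let $D_j(t)$ be the common value of the two sides of (8).

By joint Gaussianity, there is a matrix $A_j$ with

$$\mathbb E\Big[\int_{t_j}^{t_{j+1}}v^j\,dt\ \Big|\ W(t_{j+1})-W(t_j)\Big]=A_j\big(W(t_{j+1})-W(t_j)\big).$$

Put $F_j=A_jW(t_j)$ and $r_j=W(t_j)-BF_j$. Both are known at time $t_j$. By stationarity of increments, $(F_j,r_j)$ has the law of a conditional expectation of $\big(\int_{t_j}^{t_{j+1}}v^j\,dt,\ D_j(t_{j+1})\big)$. Hence $F_{j,e}/(t_jU_e)$ and $r_{j,i}/N_i$ have standard deviation at most $C\beta\sqrt L$.

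Set $u=0$ on $[0,t_0)$. With $\Phi_j=\int_0^{t_j}u\,dt$, set

$$u(t)=v^j(t)+\frac{F_j-\Phi_j}{t_j},\qquad t_j\le t<t_{j+1}.$$

This policy is causal and linear. Write $x=X-X(0)$. For $t=(1+\alpha)t_j$ with $0\le\alpha\le1$, integration gives

$$x(t)=(1-\alpha)x(t_j)+\alpha r_j+D_j(t),\qquad\Phi_{j+1}=F_j+\int_{t_j}^{t_{j+1}}v^j\,dt. \tag{23}$$

In particular, $x(t_{j+1})=r_j+D_j(t_{j+1})$.

*Part (a).* Let $\mathcal G$ be the Gaussian family consisting of the normalized coordinates of:

- $W(t)$ for $t\le t_0$;
- $Y^j(t)$, $Z^j(t)$ and $v^j(t)$ for $t\in[t_j,t_{j+1}]$;
- $F_j/t_j$ and $r_j$.

Every member has standard deviation at most $s:=C\beta\sqrt L$. By (8) and (23), each $x_i(t)/N_i$ is a linear combination of members of $\mathcal G$ and their time averages, with total absolute weight at most $7$. For $u_e(t)/U_e$, the total weight is at most $3$. This proves (a).

*Part (b).* Let $\Xi=\sup_{\xi\in\mathcal G}|\xi|$, and let $\mathcal N(\varepsilon)$ be the covering number of $\mathcal G$ in $L^2$. Dudley's bound and the Borell–TIS inequality [17] state that

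$$\mathbb E\,\Xi\le Cs+C\int_0^{2s}\sqrt{\ln\mathcal N(\varepsilon)}\,d\varepsilon,\qquad\mathbb P\big[\Xi>\mathbb E\,\Xi+s\sqrt{2\ln(1/\delta)}\big]\le\delta.$$

By (4) and (9), a time grid gives $\mathcal N(\varepsilon)\le Cq^2(T_f/t_0)\beta^2/\varepsilon^2$ for $\varepsilon\le\beta$. Since $q\le n^2$, we obtain $\mathbb E\,\Xi\le C\beta L$.

Take $\rho=14\big(\mathbb E\,\Xi+s\sqrt{2\ln(1/\delta)}\big)$ and $X_i(0)=\rho N_i/2$. Compute $u$ as above, and clip each $u_e$ to $[-\rho U_e,\rho U_e]$ before applying it. With probability at least $1-\delta$, we have $\Xi\le\rho/14$. On that event no clipping occurs, and $|x_i(t)|\le\rho N_i/2$ for all $i$ and $t$. ∎

## Appendix F. Proof of Theorem 3

Write $W=Ab$, where $A$ is injective and $b$ is a standard Brownian motion. Thus $b$ is observable. Take a causal policy that achieves risk $1/2$ at scale $\rho_1$, and let $\mathcal A$ be the set of paths of $b$ on which it succeeds.

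*Step 1: steering into $\mathcal A$.* Choose a smooth function $f$ of finitely many values of the path, with bounded derivatives, such that

$$\inf f>0,\qquad f\le1,\qquad\mathbb E|f-\mathbf 1_{\mathcal A}|\le\delta/20.$$

Then $\mathbb Ef\ge0.45$. Let $H(t,\cdot)$ be the conditional expectation of $f$ given the path up to time $t$, under Wiener measure. Let $\phi=\nabla\ln H$, with the gradient taken in the current value of the path.

The drift $\phi$ is bounded and Lipschitz, so $d\tilde b=db+\phi(t,\tilde b)\,dt$ has a strong solution. By Girsanov's theorem, the law of $\tilde b$ has density $f/\mathbb Ef$ with respect to Wiener measure. Hence $\mathbb P[\tilde b\notin\mathcal A]\le\delta/9$.

Let $I=\int_0^{T_f}\phi\cdot db$ and $Q=\int_0^{T_f}|\phi|^2dt$. Itô's formula gives

$$I+Q/2=\ln f(\tilde b)-\ln\mathbb Ef\le-\ln\mathbb Ef.$$

Since $\mathbb Ee^{-I/2-Q/8}\le1$, it follows that $\mathbb Ee^{Q/8}\le(\mathbb Ef)^{-1/2}\le3/2$. Put $Q_0=8\ln(2/\delta)$. By Markov's inequality, the event $\{\tilde b\in\mathcal A,\ Q\le Q_0\}$ has probability at least $1-\delta$.

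*Step 2: absorbing the drift.* Put $\rho_2=\beta\sqrt{Q_0}$. For a small $\eta>0$, define

$$\mathcal V(x)=\eta\ln\Big(\frac2{\min_jN_j}\sum_iN_i\cosh\frac{x_i}{\eta N_i}\Big),\qquad p=\nabla\mathcal V(x).$$

Then $\mathcal V(x)\ge\max_i|x_i|/N_i$ and $\langle N,|p|\rangle\le1$.

Let $\operatorname{sat}$ denote clipping to $[-1,1]$. Starting from $x(0)=0$, solve the Lipschitz system

$$\dot x=-A\phi-Bu'-g,\qquad u'_e=\rho_2U_e\operatorname{sat}\frac{(B^{\top}p)_e}\eta,\qquad g_i=\frac{\rho_2N_i}{T_f}\operatorname{sat}\frac{p_i}\eta.$$

Put $\hat h=h(p)+\langle N,|p|\rangle/T_f$. For $p\neq0$, apply (18) with $t=\langle N,|p|\rangle/\hat h\le T_f$ to get $|A^{\top}p|\le2\beta\sqrt{\hat h}$. Since $y\operatorname{sat}(y/\eta)\ge|y|-\eta$,

$$\dot{\mathcal V}\le2\beta\sqrt{\hat h}\,|\phi|-\rho_2\hat h+O(\eta)\le\frac{\beta^2|\phi|^2}{\rho_2}+O(\eta).$$

The constant in $O(\eta)$ is deterministic, and $\mathcal V(0)=O(\eta)$. For small enough $\eta$, the event $Q\le Q_0$ therefore implies $|x_i(t)|\le2\rho_2N_i$ throughout the horizon.

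The term $g$ is bookkeeping only: that resource remains in the store. The physical displacement caused by $-A\phi$ and $u'$ is $x+\int g\,dt$. At node $i$, it is at most $3\rho_2N_i$ in absolute value.

*Step 3: combining the policies.* Run the original policy on $A\tilde b$, add the flow $u'$, and raise each initial level by $3\rho_2N_i$. Since $W=A\tilde b-\int A\phi\,dt$, the scale $\rho_1+6\rho_2$ is feasible at risk $\delta$. As $6\sqrt8<17$, this proves the first inequality. The remaining claims follow from Theorem 2 and Proposition 1. ∎

## Appendix G. Proofs of Corollaries 1 and 2

*Corollary 1.* Put $\hat U=U(\partial S)+N(S)/T_f$. For $t\le T_f$, the quantity $(N(S)+tU(\partial S))^2/t$ is at least $N(S)\hat U$. At $t=N(S)/\hat U$, it is at most $4N(S)\hat U$. Hence

$$\frac1{4\Psi}\le\beta^2\le\frac1\Psi.$$

Apply (3) to single nodes at $t_*=\min\{T_f,\ \min_iN_i/U(\partial\{i\})\}$. This shows that (4) holds with $t_0=t_*/4$, for which $L\le\bar L$. Proposition 1 and Theorem 3 now give the two claims. ∎

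*Corollary 2.* Divide time into $K$ windows of length $\tau$, and run a fresh copy of the given policy on the input increments of each window. Let $d_j(t)$ be the displacement produced by copy $j$, and let $d_j$ be its final value. With probability at least $1-\delta$, all copies succeed, and then $|d_{j,i}(t)|\le\rho N_i$.

Define $(\Pi d)_i=d_i-N_i\sum_kd_k/N(V)$. The vector $\Pi d_j$ sums to zero. If copy $j$ succeeds, every nonempty proper subset $S$ satisfies

$$\Big|\sum_{i\in S}(\Pi d_j)_i\Big|\le\frac{2\rho N(S)N(V\setminus S)}{N(V)}\le\rho\tau\,U(\partial S).$$

Gale's theorem [7] states that a zero-sum vector is the net outflow of a flow within given capacities if and only if it satisfies all cut inequalities. So $\Pi d_j$ can be removed at a constant rate during the next window, using capacity $\rho U_e$ on each link. Add the flow of least Euclidean norm that does this, or no flow if copy $j$ failed.

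Suppose all copies succeed and a fraction $\alpha$ of window $j$ has elapsed. With $d_0=0$,

$$\Pi\big(X(t)-X(0)\big)=\Pi d_j(t)+(1-\alpha)\Pi d_{j-1}.$$

Coordinate $i$ of the right side is at most $4\rho N_i$ in absolute value. The coordinates of $X(t)-X(0)$ sum to $W_V(t)$, which gives the claim. ∎

## References

[1] A. Dey, V. Khatana, A. Mani, M. V. Salapaka, Storage and transport capacity design for a self-reliable two-node stochastic resource system, arXiv:2606.12707 (2026).

[2] Y. Kanoria, A. Montanari, D. Tse, B. Zhang, Distributed storage for intermittent energy sources: control design and performance limits, arXiv:1110.4441 (2011).

[3] I. Norros, A storage model with self-similar input, Queueing Systems 16 (1994).

[4] N. Bansal, O. Feldheim, The power of two choices in graphical allocation, arXiv:2106.06051 (2021).

[5] O. Okechukwu, Sharper bounds for graphical two-choice allocation, arXiv:2611.01369 (2026).

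[6] E. Anshelevich, D. Kempe, J. Kleinberg, Stability of load balancing algorithms in dynamic adversarial systems, SIAM J. Comput. 37 (2008).

[7] D. Gale, A theorem on flows in networks, Pacific J. Math. 7 (1957).

[8] A. Prékopa, E. Boros, On the existence of a feasible flow in a stochastic transportation network, Oper. Res. 39 (1991).

[9] T. Leighton, S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, J. ACM 46 (1999).

[10] H. Räcke, Optimal hierarchical decompositions for congestion minimization in networks, Proc. STOC (2008).

[11] A. Schild, S. Rao, N. Srivastava, Localization of electrical flows, Proc. SODA (2018).

[12] O. Gurel-Gurevich, A. Nachmias, S. Sachdeva, A tight bound on localization of electrical flows, preprint (2026).

[13] H. Föllmer, An entropy approach to the time reversal of diffusion processes, in: Stochastic Differential Systems, Springer (1985).

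[14] J. Lehec, Representation formula for the entropy and functional inequalities, Ann. Inst. H. Poincaré Probab. Statist. 49 (2013).

[15] O. Etesami, S. Mahloujifar, M. Mahmoody, Computational concentration of measure: optimal bounds, reductions, and more, Proc. SODA (2020).

[16] A. M. Yaglom, Correlation Theory of Stationary and Related Random Functions I, Springer (1987).

[17] R. J. Adler, J. E. Taylor, Random Fields and Geometry, Springer (2007).
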